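# Almost Tight Bounds on the Formulation Size for the Clique Problem with Multiple-Choice Constraints under Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The clique problem with multiple-choice constraints (CPMC) asks for a clique with exactly one node from each of $m$ given subsets. If the subsets have at most $n$ nodes and their dependency graph has treewidth at most $t$, dynamic programming yields a linear formulation of the convex hull with $mn^{t+1}$ inequalities, although this hull has at most $mn$ coordinates. We show that, for every fixed $t\ge1$ and all $m>t$, this size is optimal in the worst case up to a factor of $2^{O((\log n)^{7/8})}$. The lower bound already holds for relaxations that merely imply the stable-set inequalities. It persists if arbitrary convex constraints are allowed, each in a bounded number of linear forms. The proof is a probabilistic construction, for every fixed $k\ge 2$, of $k$-partite graphs whose $k$-clique polytope needs $n^{k-o(1)}$ constraints. As a consequence, we determine the worst-case exponent for every fixed dependency graph with at least one edge that is chordal or has treewidth at most three.

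**Keywords:** Clique Problem, Multiple-Choice Constraints, Extended Formulation, Treewidth, Stable-Set Polytope

**Mathematics Subject Classification:** 90C27 - 90C57 - 52B12 - 68Q17

## 1 Introduction

In the clique problem with multiple-choice constraints (CPMC), one alternative has to be chosen for each of $m$ decisions such that the choices are pairwise compatible. Formally, the nodes of a graph $G$ are partitioned into stable sets $V_1,\dots,V_m$, and we look for a clique that meets all of them. In timetabling, for example, $V_i$ contains the possible departure times and travel times of one train on one leg. Throughout, $n$ bounds the size of the subsets. The *dependency graph* joins two subsets whenever some node of one is incompatible with some node of the other.

Bärmann, Gemander and Merkert [BGM20] show that stable-set inequalities, together with the trivial constraints, describe the convex hull of the solutions if the dependency graph is a forest. They also show that exponentially many of them can be necessary. As a next step, they propose series-parallel and bounded-treewidth dependency graphs, where dynamic programming should lead to compact extended formulations. [BGM+23] gives such an algorithm for the series-parallel case. For treewidth $t$, general results on constraint satisfaction provide a formulation of size $mn^{t+1}$, see [KK15].

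Such a formulation quickly becomes too large as the discretization is refined. Yet the polytope has at most $mn$ coordinates, and under staircase compatibility a size linear in $n$ suffices for every dependency graph [BGMS18]. It is therefore natural to ask whether a better model, tailored to the given instance, can lower the exponent $t+1$.

The lower bounds in the literature do not answer this question. [FMP+15] and [GJW18] prove exponential-type bounds for stable-set polytopes, and [GHT18] rules out formulations of size $f(k)n^{O(1)}$ for stable sets of size $k$. [AFH+19] and [FMP22] relate extension complexity to treewidth for binary variables. The lifting theorems of [CLRS16] and [KMR17] concern objective functions with terms in several variables, whereas a linear objective for (CPMC) treats each subset separately. [BBG+21] implies quasi-polynomial bounds for relaxations satisfying all clique inequalities, but with cliques of growing size.

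The gap is visible even for two subsets, where the convex hull is the edge polytope of a bipartite graph. [FKPT13] gives an upper bound of $O(n^2/\log n)$. [AFF+17] proves a lower bound of $\Omega(n\log n)$ for the essentially equivalent stable-set polytopes of bipartite graphs, and [HT23] returns to the question of a quadratic bound. We are not aware of a published result that determines the exponent for any fixed number of subsets greater than one.

In the present paper, we show that the exponent cannot be lowered. For every fixed $k\ge2$, there are instances with $k$ subsets that need $n^{k-o(1)}$ inequalities, so listing all solutions is essentially the best possible model. For every fixed treewidth $t\ge1$ and $m>t$, the worst-case size is consequently $mn^{t+1-o(1)}$. Both bounds apply to every relaxation that implies the stable-set inequalities. They also apply to formulations with second-order cones, exponential cones or any other convex constraints of bounded dimension. For three subsets, such formulations are thus polynomially larger than the running time of the best algorithms, since a heaviest node-weighted triangle can be found in time $O(n^{2.38})$ [CL09].

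The proof draws on several known ideas. We use the factorization approach of [Yan91] and [GPT13] with signed weights on the slack matrix, as in [Rot17]. Our weights are low-degree pseudo-densities in the spirit of [CLRS16]. We make distributions spread by fixing a few coordinates, as in [GLM+16] and [KMR17]. Our gadget is related to the coloured intersecting hypergraphs of [BBG+21] and is built from the tournaments of [Erd63]. To obtain the exact exponent, we use only $n$ randomly sampled tables per subset, with two different densities. This keeps almost all of the exponent in the number of solutions, while $n^{o(1)}$ distinct nodes in a single subset already force the signed weights to cancel.

Section 2 introduces the notation and the formulations we consider. Section 3 states the main theorem and constructs the instances, and Section 4 proves the lower bound. In Section 5, we derive the consequences for given dependency graphs and for stable-set polytopes. Section 6 contains our conclusions.

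## 2 Problem Definition and Basic Properties

We write $[n]=\{1,\dots,n\}$, and logarithms are binary.

**Definition 2.1.** *(Instance, Polytope and Relaxation)* An *instance* $\mathcal I$ consists of a graph $G=(V,E)$ and a partition of $V$ into stable sets $V_1,\dots,V_m$. A *solution* is a clique $C$ of size $m$. We write $C_i$ for its node in $V_i$ and $\mathcal C$ for the set of all solutions. The polytope $P(\mathcal I)\subseteq\mathbb R^V$ is the convex hull of their incidence vectors. The *stable-set relaxation* is
$$R(\mathcal I)=\Big\{x\in\mathbb R^V_{\ge0}\ \Big|\ \sum_{v\in V_i}x_v=1\ \ (i\in[m]),\quad \sum_{v\in S}x_v\le1\ \ (S\text{ stable in }G)\Big\}.$$

We always have $P(\mathcal I)\subseteq R(\mathcal I)$, with equality if the dependency graph is a forest [BGM20, Theorem 3.1].

**Definition 2.2.** *(Formulation of Rank $\kappa$)* A *formulation* of a set $Q$ with $r\ge1$ constraints of *rank* $\kappa$ is a representation
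$$Q=\{\pi(y)\mid y\in H,\ A_\ell(y)\in K_\ell\ \text{ for }\ell\in[r]\}.$$
Here $H$ is an affine space of any finite dimension, $\pi$ and $A_\ell\colon H\to\mathbb R^\kappa$ are affine maps, and the sets $K_\ell\subseteq\mathbb R^\kappa$ are convex.

A linear extended formulation with $r$ inequalities has $r$ constraints of rank 1. Exponential and power cones have rank 3. A second-order cone of dimension $b$ can be expressed by at most $b$ constraints of rank 3.

The following lemma is a variant of the factorization theorems in [Yan91] and [GPT13].

**Lemma 2.3.** *Let $Q$ have a formulation with $r$ constraints of rank $\kappa$. Take finitely many points $p_b\in Q$ and finitely many affine functions $g_a$ that are non-negative on $Q$. Then the matrix $(g_a(p_b))_{a,b}$ is a sum of $r$ non-negative matrices of rank at most $\kappa+1$.*

*Proof.* Choose feasible points $y_b$ with $\pi(y_b)=p_b$, and replace each $K_\ell$ by the convex hull of the points $A_\ell(y_b)$. The feasible set shrinks to a non-empty polyhedron on which $g_a\circ\pi$ is non-negative. By the affine form of Farkas' lemma, we have
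$$g_a\circ\pi=\lambda_a+\sum_{\ell}g_{a\ell}\circ A_\ell\quad\text{on }H,$$
where $\lambda_a\ge0$ and each $g_{a\ell}$ is affine and non-negative on the new $K_\ell$. Absorb $\lambda_a$ into $g_{a1}$. The matrices $(g_{a\ell}(A_\ell(y_b)))_{a,b}$ have the required properties. □

**Definition 2.4.** *(Stable-Set Matrix)* The *stable-set matrix* $M$ of an instance has a row for each stable set $S$, a column for each solution $C$, and the entries $M(S,C)=1-|S\cap C|\in\{0,1\}$.

Lemma 2.3 applies to $M$ for every set $Q$ with $P(\mathcal I)\subseteq Q\subseteq R(\mathcal I)$.

## 3 A Worst-Case Instance with $k$ Subsets

Our main result is the following.

**Theorem 3.1.** *For every $k\ge2$, there is a constant $\gamma$ with the following property. For all integers $n\ge2$ and $\kappa\ge1$, there is a feasible instance $\mathcal I$ with $k$ subsets of size $n$ whose stable-set matrix is not a sum of fewer than*
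$$n^k\cdot2^{-\gamma(\kappa\log n)^{7/8}}$$
*non-negative matrices of rank at most $\kappa+1$. In particular, every formulation of rank $\kappa$ of a set $Q$ with $P(\mathcal I)\subseteq Q\subseteq R(\mathcal I)$ has at least this many constraints.*

One non-negative variable per solution gives a linear formulation of $P(\mathcal I)$ with at most $n^k$ inequalities. Hence, the exponent is optimal for fixed $k$ and $\kappa$.

We derive the theorem from a stronger statement. It says that even with a very large stock of non-negative vectors, some single row of $M$ needs almost $n^k$ of them.

**Proposition 3.2.** *For every $k\ge2$, there is a constant $\gamma'$ such that, for all integers $\Gamma\ge n\ge2$, some feasible instance with $k$ subsets of size $n$ has the following property. For every set $\mathcal F\subseteq\mathbb R^{\mathcal C}_{\ge0}$ with $|\mathcal F|\le\Gamma$, some row of $M$ is not a non-negative combination of fewer than $n^k2^{-\gamma'(\log\Gamma)^{7/8}}$ vectors from $\mathcal F$.*

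*Proof of Theorem 3.1.* Take the instance from Proposition 3.2 for $\Gamma=(2n)^{k(\kappa+1)}$. Let $M=M_1+\dots+M_r$ with non-negative matrices of rank at most $\kappa+1$. We may assume $r\le n^k$.

The non-negative vectors in the row space of $M_\ell$ form a pointed cone. Each of its extreme rays is determined by the vanishing of at most $\kappa$ coordinates, so there are at most $(n^k+1)^\kappa$ of them. Let $\mathcal F$ contain a generator of each extreme ray of each of the $r$ cones. Then $|\mathcal F|\le\Gamma$. By Carathéodory's theorem, every row of $M$ is a non-negative combination of at most $(\kappa+1)r$ vectors from $\mathcal F$.

The first claim now follows from $\log\Gamma\le4k\kappa\log n$ and $\log(\kappa+1)\le2\kappa^{7/8}$. The second follows from Lemma 2.3. □

The remainder of this section constructs the instance for Proposition 3.2.

### 3.1 A Tournament of Small Sets

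In a tournament, exactly one of any two distinct vertices beats the other, and no vertex beats itself.

**Lemma 3.3.** *Let $d$ be sufficiently large, $w=7d$ and $N=16dw$. There are a tournament and, for each of its vertices $s$, a non-empty set $J_s\subseteq[N]$ with $|J_s|\le w$, such that the following holds. For every $U\subseteq[N]$ with $|U|\le dw$, some vertex beats all vertices $s'$ with $J_{s'}\subseteq U$.*

*Proof.* As in [Erd63], take a random tournament on $2^{3d}$ vertices. The probability that some $2d$ vertices are not all beaten by a common vertex is at most $2^{6d^2}(1-2^{-2d})^{2^{3d}-2d}$, which tends to zero.

Let each $J_s$ consist of the outcomes of $w$ independent uniform draws from $[N]$. Suppose that $2d$ given sets have a union of size at most $dw$. Then at least $dw$ of their $2dw$ draws repeat an earlier one. Each draw does so with conditional probability at most $2dw/N=1/8$, so this event has probability at most $2^{2dw}8^{-dw}=2^{-7d^2}$.

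There are at most $2^{6d^2}$ choices of $2d$ vertices. With positive probability, therefore, every $U$ as above contains $J_{s'}$ for fewer than $2d$ vertices $s'$, and these are beaten by a common vertex. □

### 3.2 The Instance and Its Stable Sets

From now on, $k$ is fixed, and implied constants may depend on it. For an integer $h$, we set
$$d=2h+2,\qquad w=7d,\qquad N=16dw,\qquad L=8kdh,\qquad \Delta=wL,\qquad D=kNL,$$
$$q=2^{10D},\qquad \alpha=q^{-h},\qquad \beta=q^{-2},\qquad B=q^{2\Delta},\qquad \delta=10^{-D},\qquad \theta=q^{-(h-1)\Delta}.$$
These parameters satisfy
$$\alpha^{-kN}=\beta^{-\Delta}=B,\qquad D=\Theta(h^4),\qquad\log B=\Theta(h^7),\qquad\log(1/\theta)=\Theta(h^8).\tag{1}$$

Let $h_0$ be a sufficiently large constant depending only on $k$. We choose the smallest $h\ge h_0$ with
$$2\theta\,\Gamma^{k+1}\le1.\tag{2}$$
Then $\log B=O((\log\Gamma)^{7/8})$ and $\log n\le\log(1/\theta)=O(h^8)$. Estimates that follow from these relations for large $h$ are used without further comment.

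It suffices to prove Proposition 3.2 with the bound $n^k/B^{O(1)}$. If $n<B^{2k+5}$, any feasible instance will do, because the row of the empty set needs at least one vector. We therefore assume $n\ge B^{2k+5}$.

Let $\Lambda=[k]\times[N]\times[L]$ be a set of $D$ *coordinates*. The *zone* $(i,z)$ is the set $\{i\}\times\{z\}\times[L]$, and $\Lambda_i$ is the union of the zones $(i,z)$ over $z\in[N]$. For a node in $V_i$, we call the coordinates in $\Lambda_i$ its *own* coordinates and all others *foreign*. Finally, let $\Omega$ be a set of size $1/(\alpha\beta)=q^{h+2}$.

**Definition 3.4.** *(The Instance)* Each subset $V_1,\dots,V_k$ has $n$ nodes. Each node $v$ receives a random *table* with entries $v(c,a)\in\{0,1\}$ for $c\in\Lambda$ and $a\in\Omega$. All entries are independent. An entry equals 1 with probability $\beta$ if $c$ is an own coordinate of $v$, and with probability $\alpha$ otherwise.

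For $i\ne j$, two nodes $u\in V_i$ and $v\in V_j$ *conflict* at $(c,a)$ if $c\in\Lambda_i\cup\Lambda_j$ and $u(c,a)=v(c,a)=1$. They are adjacent in $G$ if and only if they conflict nowhere.

**Definition 3.5.** *(Pointers and Selected Nodes)* A *pointer* is a vector $\omega\in\Omega^\Lambda$. A node $v$ *hits* the coordinate $c$ under $\omega$ if $v(c,\omega_c)=1$. A node $v\in V_i$ is *selected* by $\omega$ if there is a vertex $s$ of the tournament from Lemma 3.3 such that:

1. $v$ hits all coordinates of all zones $(i,z)$ with $z\in J_s$;
2. for every $j\ne i$ and every vertex $s'$ not beaten by $s$, including $s'=s$, the node $v$ hits some coordinate of some zone $(j,z)$ with $z\in J_{s'}$.

We write $S_\omega$ for the set of selected nodes.

**Lemma 3.6.** *The set $S_\omega$ is stable for every pointer $\omega$.*

*Proof.* Let $u\in V_i$ and $v\in V_j$ with $i\neq j$ be selected by means of $s$ and $s'$ respectively. By symmetry, we may assume that $s$ does not beat $s'$. Then $u$ hits a coordinate $c$ of a zone $(j,z)$ with $z\in J_{s'}$. The node $v$ hits all coordinates of this zone, so the two nodes conflict at $(c,\omega_c)$. □

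## 4 Proof of the Lower Bound

For each pointer, we will assign signed weights to the solutions. We first show that the solutions missing $S_\omega$ have a large total weight. We then show that a fixed set of solutions with many distinct nodes almost never both misses $S_\omega$ and has positive weight. The total weight must therefore come from vectors of small support.

### 4.1 Signed Weights

Let $p_c\in\{\alpha,\beta\}$ be the probability of a 1 at coordinate $c$ in the table of $v$. For $T\subseteq\Lambda$, put
$$\xi_T(v,\omega)=\prod_{c\in T}\Big(\frac{v(c,\omega_c)}{p_c}-1\Big).$$
For every $Z\subseteq\Lambda$, we then have
$$\sum_{T\subseteq Z}\xi_T(v,\omega)=\prod_{c\in Z}\frac{v(c,\omega_c)}{p_c}.\tag{3}$$

For $v\in V_i$, define
$$\Phi(v,\omega)=\sum_{T\subseteq\Lambda_i,\ |T|\le\Delta}\xi_T(v,\omega),\qquad \Phi^*(v,\omega)=\sum_{T\subseteq\Lambda_i,\ |T|\le\Delta}|\xi_T(v,\omega)|.$$
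By (3), $\Phi$ is a truncation of the normalized indicator of the event that $v$ hits all its own coordinates. Both functions depend only on the part of $\omega$ in $\Lambda_i$.

The *weight* of a tuple $C\in V_1\times\dots\times V_k$ is
$$W(C,\omega)=\prod_{i=1}^k\Phi(C_i,\omega)-\delta\prod_{i=1}^k\Phi^*(C_i,\omega).$$
From (1), we obtain
$$\Phi^*\ge\max\{1,|\Phi|\},\qquad |W|\le2^{D+1}B^k\le B^{k+1}.\tag{4}$$

**Lemma 4.1.** *With probability at least $3/4$, every pointer $\omega$ satisfies*
$$\sum_{C\in\mathcal C}W(C,\omega)\,M(S_\omega,C)\ge n^k/B.$$

*Proof.* Fix $\omega$ and a tuple $C$. Let $I_0$ indicate that the nodes of $C$ have no conflict at a position $(c,a)$ with $a\ne\omega_c$. Let $I_1$ indicate that they have no conflict at the positions $(c,\omega_c)$ and that none of them is selected. The tuple contributes $WI_0I_1$ to the sum, and $I_0$ is independent of $WI_1$.

A conflict occurs at any given position with probability at most $k\alpha\beta=k/|\Omega|$. Hence,
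$$\mathbb E I_0\ge(1-k/|\Omega|)^{D|\Omega|}\ge8^{-kD}.$$

Each factor of $\xi_T$ has mean zero and mean absolute value at most 2. This gives $\mathbb E\prod_i\Phi(C_i,\omega)=1$ and $\mathbb E\prod_i\Phi^*(C_i,\omega)\le3^D$.

If no node of $C$ hits a foreign coordinate, then $I_1=1$. This event is independent of $W$ and fails with probability at most $kD\alpha$. Therefore,
$$\mathbb E[WI_1]\ge1-\delta3^D-2\cdot3^DkD\alpha\ge\tfrac12.$$
The sum in the lemma thus has mean at least $8^{-kD}n^k/2\ge2n^k/B$.

Changing one of the $kn$ independent tables changes the sum by at most $2B^{k+1}n^{k-1}$. By the bounded-differences inequality, the sum is below $n^k/B$ with probability at most
$$\exp\big(-n/(2kB^{2k+4})\big)\le\exp(-B/(2k)).$$
A union bound over the $2^{O(h^9)}$ pointers finishes the proof. □

### 4.2 Spread Distributions

**Definition 4.2.** *(Spread, Bias and Typical Nodes)* Let $F\subseteq\Lambda$ and $p\in\{\alpha,\beta\}$. A distribution $\nu$ on $\Omega^F$ is *$p$-spread* if
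$$\Pr_{\omega\sim\nu}[\omega_T=a]\le(p/q)^{|T|}\qquad\text{for all }T\subseteq F,\ a\in\Omega^T.$$

Now fix $i\in[k]$. Suppose that either $F\subseteq\Lambda_i$ and $p=\beta$, or $F\subseteq\Lambda\setminus\Lambda_i$ and $p=\alpha$. For any distribution $\nu$ on $\Omega^F$, the *bias* of $v\in V_i$ is
$$\operatorname{bias}_\nu(v)=\sum_{\emptyset\ne T\subseteq F,\ p^{-|T|}\le B}\big|\mathbb E_{\omega\sim\nu}\,\xi_T(v,\omega)\big|.$$
We call $v$ *$\nu$-typical* if $\operatorname{bias}_\nu(v)\le\delta/2$.

By (1), the sum ranges over $|T|\le\Delta$ in the first case and over $|T|\le kN$ in the second. The next lemma is the standard way of finding spread distributions, cf. [GLM+16].

**Lemma 4.3.** *Let $\mathcal A\subseteq\Omega^{F}$ have density at least $\mu>0$, and let $p\in\{\alpha,\beta\}$. There are $Z\subseteq F$ and $a\in\Omega^Z$ with $(p|\Omega|/q)^{|Z|}\le1/\mu$ such that $\{\omega\in\mathcal A\mid\omega_Z=a\}$ is non-empty and its uniform distribution is $p$-spread on $F\setminus Z$.*

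*Proof.* Choose $Z$ inclusion-maximal such that some value $a$ is taken on $Z$ by at least a fraction $(p/q)^{|Z|}$ of $\mathcal A$. The empty set qualifies, and maximality implies the spread property. The size bound follows from $\mu(p/q)^{|Z|}\le|\Omega|^{-|Z|}$. □

We call $(Z,a)$ a *kernel* of $\mathcal A$. Note that $p|\Omega|/q$ equals $q^{h-1}$ for $p=\beta$ and equals $q$ for $p=\alpha$.

**Lemma 4.4.** *With probability at least $3/4$, the following holds simultaneously for all $i$, $F$ and $p$ as in Definition 4.2 and all $p$-spread distributions $\nu$ on $\Omega^F$: at most $B^4$ nodes of $V_i$ are not $\nu$-typical.*

*Proof.* By a *random table*, we mean one distributed like the table of a node in $V_i$.

*Step 1: A fixed distribution.* Let $\nu$ be $p$-spread and $\emptyset\ne T\subseteq F$. For a random table $v$, put $Y=\mathbb E_\nu\,\xi_T(v,\cdot)$, and let $\sigma=\lceil2\log n\rceil$. Write $Y^{2\sigma}$ as an expectation over independent samples $\omega^1,\dots,\omega^{2\sigma}$ from $\nu$.

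For each $c\in T$, equality of the values $\omega^1_c,\dots,\omega^{2\sigma}_c$ partitions $[2\sigma]$ into some number $b_c$ of blocks. The variable $v(c,a)/p-1$ has mean zero, and its $j$-th absolute moment is at most $p^{1-j}$ for $j\ge2$. The expectation over the table therefore vanishes if some block is a singleton. Otherwise, we have $b_c\le\sigma$ for all $c$, and its absolute value is at most $\prod_{c\in T}p^{-(2\sigma-b_c)}$.

Now expose the samples in order. For given partitions, a sample has a prescribed value in each coordinate in which it is not the first of its block. By the spread property, these partitions occur with probability at most $\prod_{c\in T}(p/q)^{2\sigma-b_c}$. There are at most $(2\sigma)^{2\sigma}$ partitions for each coordinate, so
$$\mathbb E\,Y^{2\sigma}\le\big((2\sigma)^{2\sigma}q^{-\sigma}\big)^{|T|}\le(2\sigma/\sqrt q)^{2\sigma}.$$

By Minkowski's inequality, the $L_{2\sigma}$-norm of the bias is at most $2^D\cdot2\sigma/\sqrt q=2\sigma16^{-D}\le\delta/12$. Markov's inequality yields
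$$\Pr[\operatorname{bias}_\nu(v)>\delta/6]\le4^{-\sigma}\le n^{-4}.\tag{5}$$

*Step 2: Finitely many tests.* A *test* consists of $i$, $F$, $p$ and the empirical distribution $\hat\nu$ of a list of $B^3$ elements of $\Omega^F$. There are at most $2k\,2^D|\Omega|^{DB^3}\le2^{B^4}/4$ tests. A table *fails* a test if its bias under $\hat\nu$ exceeds $\delta/3$. A test is *admissible* if a random table fails it with probability at most $n^{-2}$.

More than $B^4$ nodes of $V_i$ fail a given admissible test with probability at most $(n\cdot n^{-2})^{B^4}\le2^{-B^4}$. With probability at least $3/4$, this happens for no admissible test. Fix tables with this property.

*Step 3: All distributions.* Let $\nu$ be any $p$-spread distribution, and let $\hat\nu$ be the empirical distribution of $B^3$ independent samples from it. Every $\xi_T$ occurring in the bias is bounded by $B$ in absolute value. For each fixed table, Hoeffding's inequality gives
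$$\Pr\big[\,|\operatorname{bias}_\nu-\operatorname{bias}_{\hat\nu}|>\delta/6\,\big]\le2^{D+1}\exp\big(-B\delta^24^{-D}/72\big)\le n^{-4}.$$

By a union bound and Markov's inequality, $\hat\nu$ has both of the following properties with probability at least $1-n^{-3}-n^{-1}>0$:

- The two biases differ by at most $\delta/6$ for every node in $V_i$.
- For a random table, they differ by more than $\delta/6$ with probability at most $n^{-3}$.

By (5) and the second property, this test is admissible. By the first property, every node that is not $\nu$-typical fails it. Hence, there are at most $B^4$ such nodes. □

We now fix tables for which the conclusions of Lemmas 4.1 and 4.4 both hold. By Lemma 4.1, the resulting instance is feasible.

### 4.3 Cancellation on Sets with Many Distinct Nodes

Let $K=B^{k+8}$. A *bundle* is a set $\mathcal Y$ of $K$ solutions whose nodes in some subset $V_i$ are pairwise distinct. A pointer $\omega$ is *bad* for $\mathcal Y$ if no solution in $\mathcal Y$ meets $S_\omega$ and $\sum_{C\in\mathcal Y}W(C,\omega)>0$.

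**Lemma 4.5.** *For every bundle, the fraction of bad pointers is less than $2\theta$.*

*Proof.* Suppose the claim fails for a bundle $\mathcal Y$ with distinct nodes in $V_i$. We will find a bad pointer that selects one of these nodes, which is a contradiction.

Split each pointer into its *inner part*, indexed by $\Lambda_i$, and its *outer part* $\eta$, indexed by $\Lambda\setminus\Lambda_i$. Call $\eta$ *rich* if at least a fraction $\theta$ of the inner parts complete it to a bad pointer. At least a fraction $\theta$ of the outer parts are rich.

*Step 1: Many nodes hit the inner kernel.* Fix a rich $\eta$, and apply Lemma 4.3 with $p=\beta$ to its bad completions. We obtain a kernel $(Z,a)$ with $|Z|\le\Delta$ and a $\beta$-spread distribution $\nu_\eta$ on the remaining inner coordinates. Together with $\eta$ and $a$, it defines a distribution on bad pointers, whose expectation we denote by $\mathbb E_\eta$. Let
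$$V^*=\{C_i\mid C\in\mathcal Y,\ C_i(c,a_c)=1\text{ for all }c\in Z\}.$$

Consider a solution $C\in\mathcal Y$ whose node $v=C_i$ is $\nu_\eta$-typical and not in $V^*$. Since $|Z|\le\Delta$, all sets $T\subseteq Z$ occur in $\Phi(v,\cdot)$. By (3), their terms sum to zero. Every other term splits as $\xi_{T\cap Z}\,\xi_{T\setminus Z}$ with $T\setminus Z\neq\emptyset$, and its first factor is constant under our distribution. Consequently,
$$|\mathbb E_\eta\Phi(v,\cdot)|\le\operatorname{bias}_{\nu_\eta}(v)\sum_{T\subseteq Z}|\xi_T(v,a)|\le\frac\delta2\,\mathbb E_\eta\Phi^*(v,\cdot).$$
The factors of $W$ belonging to the other subsets depend only on $\eta$. With (4), we obtain
$$\mathbb E_\eta W(C,\cdot)\le\prod_{j\ne i}\Phi^*(C_j,\eta)\cdot\big(|\mathbb E_\eta\Phi(v,\cdot)|-\delta\,\mathbb E_\eta\Phi^*(v,\cdot)\big)\le-\frac\delta2.$$

Each of the remaining solutions has weight at most $B^{k+1}$, and the expected total weight is positive. Their number therefore exceeds $K\delta/(2B^{k+1}+\delta)\ge B^6$. By Lemma 4.4, at most $B^4$ of them have a node in $V_i$ that is not $\nu_\eta$-typical. Thus,
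$$|V^*|\ge B^6-B^4.\tag{6}$$

*Step 2: Few foreign zones are fixed.* There are at most $(D|\Omega|+1)^\Delta\le q^{(h+3)\Delta}$ possible kernels in Step 1. Hence, some set $\mathcal A$ of rich outer parts shares one kernel $(Z,a)$ and has density at least
$$\theta q^{-(h+3)\Delta}=q^{-d\Delta}.$$
These outer parts also share the set $V^*$.

Apply Lemma 4.3 with $p=\alpha$ to $\mathcal A$. It yields a set $Z'$ of at most $d\Delta=dwL$ foreign coordinates and a distribution $\nu'$ on $\mathcal A$ that is constant on $Z'$ and $\alpha$-spread on the other foreign coordinates.

Let $U$ be the set of all $z\in[N]$ for which some zone $(j,z)$ with $j\ne i$ is contained in $Z'$. Then $|U|\le dw$. For each $j\ne i$ and $z\notin U$, choose one coordinate of the zone $(j,z)$ outside $Z'$. Let $T'$ be the set of the chosen coordinates, so that $|T'|\le kN$.

By (3) and (1), a $\nu'$-typical node hits all of $T'$ under $\eta\sim\nu'$ with probability at least $\alpha^{|T'|}(1-\delta/2)\ge1/(2B)$. By (6) and Lemma 4.4, the expected number of nodes in $V^*$ that hit all of $T'$ is at least
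$$(B^6-2B^4)/(2B)>B^4.$$
Fix $\eta\in\mathcal A$ for which there are more than $B^4$ such nodes. By Lemma 4.4, one of them, say $v$, is $\nu_\eta$-typical.

*Step 3: The node $v$ is selected.* By Lemma 3.3, some tournament vertex $s$ beats all $s'$ with $J_{s'}\subseteq U$. For every $s'$ not beaten by $s$, the set $J_{s'}$ therefore has an element outside $U$. Since $v$ hits all of $T'$, it satisfies condition 2 of Definition 3.5.

Let $T''$ be the union of the zones $(i,z)$ with $z\in J_s$. It has at most $wL=\Delta$ elements. As $v$ is $\nu_\eta$-typical, (3) gives
$$\mathbb E_\eta\prod_{c\in T''\setminus Z}\frac{v(c,\omega_c)}{\beta}\ge1-\frac\delta2>0.$$
Hence, $v$ hits all of $T''\setminus Z$ under some bad pointer $\omega$ with outer part $\eta$ and $\omega_Z=a$. It also hits all of $Z$, because $v\in V^*$. Condition 1 thus holds as well, and $v\in S_\omega$. This contradicts the fact that $\omega$ is bad. □

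*Proof of Proposition 3.2.* Let $\mathcal F$ be given, and decompose each of its vectors as follows. While the support contains a bundle, subtract the largest multiple of the bundle's indicator vector that preserves non-negativity. Each step shrinks the support, so there are at most $n^k$ steps. The solutions in the support of the *remainder* use fewer than $K$ nodes of each subset. Thus, there are fewer than $K^k$ of them.

Altogether, at most $\Gamma n^k\le\Gamma^{k+1}$ bundles are used. By Lemma 4.5 and (2), some pointer $\omega$ is bad for none of them. By Lemma 3.6, $S_\omega$ indexes a row of $M$. Suppose this row is a combination of $r$ vectors from $\mathcal F$ with positive coefficients.

Each bundle used for one of these vectors lies in the support of the row, so none of its solutions meets $S_\omega$. As $\omega$ is not bad for it, its total weight is at most zero. The corresponding combination of the remainders has entries in $[0,1]$, and at most $rK^k$ of them are non-zero. Lemma 4.1 and (4) now yield
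$$n^k/B\le rK^kB^{k+1},\qquad\text{that is,}\qquad r\ge n^k/B^{k^2+9k+2}.$$
Since $\log B=O((\log\Gamma)^{7/8})$, the proposition follows. □

## 5 Consequences for Structured Instances

We now transfer Theorem 3.1 to instances with many subsets, to prescribed dependency graphs and to stable-set polytopes.

### 5.1 Dependency Graphs of Bounded Treewidth

**Theorem 5.1.** *Fix $t\ge1$ and $\kappa\ge1$. For $m>t$ and $n\ge3$, consider the instances with $m$ subsets of size at most $n$ whose dependency graph has treewidth at most $t$.*

1. *For each of them, $P(\mathcal I)$ has a linear extended formulation with at most $mn^{t+1}$ inequalities.*
2. *For one of them, every formulation of rank $\kappa$ of a set $Q$ with $P(\mathcal I)\subseteq Q\subseteq R(\mathcal I)$ has at least $mn^{t+1}2^{-O((\log n)^{7/8})}$ constraints. The implied constant depends only on $t$ and $\kappa$.*

*Proof.* The first part is known, see [KK15]. Take a tree decomposition with at most $m$ bags. For each bag, use one non-negative variable for each clique with one node from every subset in the bag. Equations require these variables to form a probability distribution and adjacent bags to have equal marginals. Such distributions can be glued along the tree to a distribution on solutions.

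For the second part, let $k=t+1$, and take the instance from Theorem 3.1 with subsets of size $n-1$ and stable-set matrix $M$. Add a dummy node to each subset. The $k$ dummy nodes are adjacent to each other and to no other node of this instance. Now take $b=\lfloor m/k\rfloor$ copies and $m-bk$ further subsets with a single node each. Join any two nodes that do not belong to the same copy. The dependency graph consists of disjoint copies of $K_k$ and isolated vertices, so it has treewidth $t$.

As rows, use the stable sets of the original instance in any one copy, each extended by the first dummy node of that copy. As columns, use the solutions that consist of an original solution in one copy and the dummy nodes in all other copies. The resulting submatrix is block diagonal with $b$ blocks equal to $M$.

If there are $r$ constraints, Lemma 2.3 writes this submatrix as a sum of $r$ non-negative matrices of rank at most $\kappa+1$. Each summand is block diagonal and hence non-zero in at most $\kappa+1$ blocks. Applying Theorem 3.1 to each block gives
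$$(\kappa+1)r\ge b\,(n-1)^k\,2^{-\gamma(\kappa\log n)^{7/8}}.$$
Together with $b\ge m/(2k)$, this proves the claim. □

In particular, the worst-case size is $mn^{2-o(1)}$ for forests and $mn^{3-o(1)}$ for dependency graphs of treewidth two, that is, for subgraphs of series-parallel graphs.

### 5.2 A Prescribed Dependency Graph

The next construction follows the embedding technique used for conditional running-time bounds in [Mar10] and [FKZ23].

**Definition 5.2.** *(Clique Model)* A *$(k,\rho)$-model* in a graph $\mathcal G$ consists of $k$ non-empty connected vertex sets $X_1,\dots,X_k$ such that any two of them intersect or are joined by an edge, and every vertex lies in at most $\rho$ of them.

For a fixed graph $\mathcal G$, consider the instances with subsets of size at most $n$ whose dependency graph is a spanning subgraph of $\mathcal G$. Let $s_\kappa(\mathcal G,n)$ be the least $r$ such that each of their polytopes $P(\mathcal I)$ has a formulation with at most $r$ constraints of rank $\kappa$.

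**Theorem 5.3.** *Fix $\kappa\ge1$ and a graph $\mathcal G$ of treewidth $t$ that has a $(k,\rho)$-model with $k\ge2$. Then*
$$n^{k/\rho-o(1)}\le s_\kappa(\mathcal G,n)\le O(n^{t+1}).$$

*Proof.* The upper bound follows from Theorem 5.1. For the lower bound, let $\mathcal I_0$ be the instance from Theorem 3.1 with $k$ subsets of size $\lfloor n^{1/\rho}\rfloor$.

We build an instance $\mathcal I$ with one subset for each vertex $g$ of $\mathcal G$. Its nodes are the cliques of $\mathcal I_0$ consisting of one node from each $V_i$ with $g\in X_i$. There are at most $n$ of them. For adjacent vertices of $\mathcal G$, two such cliques are compatible if their union is a clique. For non-adjacent vertices, they are always compatible.

Since $X_i$ is connected and $V_i$ is stable, a solution of $\mathcal I$ uses the same node of $V_i$ throughout $X_i$. These $k$ nodes form a clique, because any two sets of the model intersect or are joined by an edge. Conversely, every solution of $\mathcal I_0$ arises in this way. Hence, $P(\mathcal I_0)$ is a linear image of $P(\mathcal I)$, and Theorem 3.1 applies. □

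**Corollary 5.4.** *Fix $\kappa\ge1$ and a graph $\mathcal G$ of treewidth $t\ge1$.*

1. *If $\mathcal G$ is chordal or $t\le3$, then $s_\kappa(\mathcal G,n)=n^{t+1-o(1)}$.*
2. *If $\mathcal G$ is planar, then $s_\kappa(\mathcal G,n)=n^{\Theta(t)}$ for sufficiently large $n$, with absolute constants in the exponent.*

*Proof.* In the first case, $\mathcal G$ has a $K_{t+1}$-minor, which is a $(t+1,1)$-model. Indeed, a chordal graph contains a clique of size $t+1$. Graphs without a $K_3$-minor have treewidth at most one, and graphs without a $K_4$-minor have treewidth at most two.

In the second case, we may assume $t\ge12$, since a single edge already gives the exponent 2. By [RST94], a planar graph without a $g\times g$ grid minor has treewidth at most $6g-5$. Thus, $\mathcal G$ has such a minor with $g=\lfloor t/6\rfloor$. The unions of row $i$ and column $i$ for $i\in[g]$ yield a $(g,2)$-model. □

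### 5.3 Stable-Set Polytopes and Rectangle Coverings

The roles of cliques and stable sets can be exchanged.

**Corollary 5.5.** *Fix $k\ge2$ and $\kappa\ge1$. There are $k$-partite graphs on $kn$ nodes with the following property. Every convex set that contains the incidence vectors of all stable sets and satisfies all clique inequalities needs $n^{k-o(1)}$ constraints of rank $\kappa$.*

*Proof.* For such a set, Lemma 2.3 applies to the transpose of the matrix from Theorem 3.1. □

The special case $k=2$ closes the gap between the bounds of [AFF+17] for bipartite graphs up to a factor of $n^{o(1)}$. The lower bound there is obtained from rectangle coverings. Our last result shows that this technique, applied to $M$, cannot prove Theorem 3.1.

**Proposition 5.6.** *For every instance with $k\ge2$ subsets of size at most $n$, the ones of $M$ can be covered by $O(n^{k-1/3}\log n)$ all-one submatrices.*

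*Proof.* Each node set $Y$ defines an all-one submatrix, formed by the stable sets missing $Y$ and the solutions inside $Y$. By enumerating the nodes in $V_3,\dots,V_k$, it suffices to treat $k=2$. Let $b=\lceil n^{1/3}\rceil$, and write $N(v)$ for the neighbourhood of $v$. Consider a stable set $S$ and an edge $\{u,v\}$ missing $S$, with $u\in V_1$.

Suppose first that $|S\cap N(v)|<b$. A random subset of $V_1$ of density $1/b$ contains a given node and avoids a given set of fewer than $b$ other nodes with probability at least $1/(eb)$. By a union bound, some family of $O(b^2\log n)$ sets $X\subseteq V_1$ achieves this for all choices. The sets $Y=\{v\}\cup(X\cap N(v))$ cover all entries of this kind, and there are $O(nb^2\log n)$ of them. The case $|S\cap N(u)|<b$ is symmetric.

Otherwise, both intersections have at least $b$ elements. Sampling pairs with probability $\min\{1,3\ln n/b\}$ shows that some set of $O(n^2\log n/b)$ pairs in $V_1\times V_2$ meets every product of two $b$-element sets. One such pair $(u',v')$ satisfies $u'\in S\cap N(v)$ and $v'\in S\cap N(u)$. Then $Y=N(u')\cup N(v')$ covers the entry. □

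## 6 Conclusions

We have shown that the formulations for (CPMC) obtained from dynamic programming have the optimal worst-case exponent for every fixed treewidth. This remains true if only the stable-set inequalities have to be implied and if general convex constraints of bounded rank are allowed. A formulation with a smaller exponent must therefore exploit more than a bound on the treewidth, as the formulations for staircase compatibility do.

Several questions remain open. Our instances are random, and an explicit construction would be of interest. We have not determined the exponent for every individual dependency graph; the first open cases have treewidth four and no $K_5$-minor. Finally, Theorem 3.1 retains the exponent $k$ only for rank $\kappa=o((\log n)^{1/7})$. The trade-off between the number of constraints and larger ranks, in particular for large semidefinite blocks, is not settled here.
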